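# Neural Networks and Standard Kolmogorov Complexity: An Additive Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Gavaldà and Siegelmann classified polynomial-time recurrent neural nets by the Kolmogorov complexity of their real weights. They used Kobayashi's measure, in which the descriptions of successive prefixes of a weight must extend one another. We study how far their results go under the standard polynomial-time measure, where each prefix is described separately, given its length. All complexity bounds are nondecreasing and computable in polynomial time.

For $f=O(\log n)$, replacing weights of standard complexity $f$ by prefix advice costs $\sum_{j\le\log\log n}f(2^{2^j})$ bits in the worst case, up to constant factors and polynomial changes of $n$. In this range, therefore, the characterization by advice classes survives exactly when $f(n^c)\ge 2f(n)$ for some $c$ and all $n\ge2$.

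Our main result concerns $f\le\log\log n+O(1)$. For every unbounded $h$, a polynomial-time net with one weight of complexity $f+h$ accepts a recursive language that no polynomial-time net with weights of complexity $f+O(1)$ accepts, however many such weights it has. In Kobayashi's measure, not even a constant factor gives a separation.

## 1 Introduction

Suppose that a neural net with real weights has been built to a certain precision, and that longer inputs now call for more digits. We may require the new description of each weight to extend the old one. Or we may discard the old description and supply a fresh one. The first rule leads to Kobayashi's compressibility [7], and the second to standard Kolmogorov complexity.

Balcázar, Gavaldà and Siegelmann [2] adopted the first rule. They proved that bounds on the complexity of the weights correspond to bounds on prefix advice. They also proved a hierarchy theorem, illustrated by the iterated logarithms, in which the bounds are separated by a factor tending to infinity. They remark that the choice of measure matters for constant bounds. We show that it matters for every iterated logarithm after the first, and that the standard measure gives a much finer hierarchy there.

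The obstacle to a fine hierarchy is that a net may have any finite number of weights. With $k$ weights of complexity $f$ it can store $kf$ arbitrary bits, which is far more than one weight of complexity $f+h$ holds when $h$ grows slowly. So counting descriptions cannot separate the two classes.

Our argument concerns forgetting. A standard description may drop a digit once there is enough time to recompute it, but each weight must do the recomputation from its own description. We build a weight whose old digits can be recomputed only with the help of nearly its whole description. Several smaller weights cannot forget these digits fast enough, and they eventually run out of room.

In informal terms, and for efficiently computable nondecreasing bounds, we prove

1. that for $f=O(\log n)$, the prefix advice needed to replace weights of standard complexity $f$ is, in order of magnitude, the sum of $f$ over the lengths $2,4,16,256,\ldots$;
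2. that in this range the standard classes are advice classes exactly when a polynomial increase of the length doubles $f$;
3. and that for $f\le\log\log n+O(1)$, every unbounded additive increase in the standard complexity of the weights adds power to the nets.

## 2 Preliminaries

### 2.1 The Neural Network Model

A net has finitely many neurons, whose activations evolve by
$$x_i(t+1)=\sigma\Big(\sum_j a_{ij}x_j(t)+\sum_j b_{ij}u_j(t)+c_i\Big),\qquad \sigma(x)=\min(1,\max(0,x)).$$
The reals $a_{ij},b_{ij},c_i$ are its *weights*. The input word arrives on the binary lines $u_j$, and designated neurons return a binary answer, as in [2, 11, 12]. We use the model only through Theorem 1 below.

### 2.2 Related Previous Work

In polynomial time, nets with rational weights accept P [12], and nets with real weights accept P/poly [11]. We need a finer form of these results.

Say that a language is *decidable from* infinite binary sequences $\gamma^1,\ldots,\gamma^k$ if a polynomial-time Turing machine decides it with these sequences on read-only reference tapes. Put $\delta_4(\gamma)=\sum_i(2\gamma_i+1)4^{-i}$.

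**Theorem 1** ([11], and [2, proof of Theorem 3])

(a) *A language accepted by a net in polynomial time is decidable from the binary expansions of the fractional parts of the weights.*

(b) *A language decidable from $\gamma^1,\ldots,\gamma^k$ is accepted in polynomial time by a net whose weights are rational, except for $\delta_4(\gamma^1),\ldots,\delta_4(\gamma^k)$.* ∎

In [2] the sequences are first merged into one, which is then loaded into a neuron. The same construction loads $k$ sequences into $k$ neurons. We keep them apart because merging adds up their complexities.

The earlier results closest to ours are the following.

- The hierarchy of [2] was revisited by Cabessa and Strozecki [4], who extended it to evolving and stochastic nets. They also use Kobayashi's measure. By Lemma 4.1 below, any separation of the nets considered here in that measure needs an unbounded factor.
- Without time bounds, a sequence of constant standard complexity is recursive [9]. With polynomial time bounds it need not be computable in polynomial time. Balcázar, Gavaldà and Hermo [1] compare the two measures, which differ for constant bounds and agree for logarithmic ones.
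- Keeping advice only at doubly exponential lengths is a known technique for logarithmic advice [3]. The upper bound in Theorem 2 is an application of it. Our contribution there is the matching lower bound.
- For Karp–Lipton advice [6], with one string per input length, additive separations follow by counting. Those arguments do not apply when finitely many advice sources may be combined.

Both of our constructions use delayed diagonalization, in the tradition of Ladner [8].

### 2.3 Complexity Theory

We write $\alpha_{1:n}$ for the first $n$ bits of a sequence $\alpha$, and $T_\alpha$ for the tally set $\{0^i:\alpha_i=1\}$. As in [2], $\log n$ stands for $\max(1,\lceil\log_2n\rceil)$, and $\log^{(i)}$ is its $i$th iterate.

A *bound* is a nondecreasing function $f$ from positive integers to positive integers such that $f(n)$ can be written in unary in time polynomial in $n$. We write $f\preceq g$ if there is an integer $c$ with $f(n)\le c\,g(n^c)$ for all $n\ge2$. This relation is transitive.

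The length $n_j=2^{2^j}$ is called *scale $j$*. Note that $n_{j+d}=n_j^{2^d}$. Let $\ell(n)$ be the least $j\ge0$ with $n\le n_j$, so that $n_{\ell(n)}\le n^2$ for $n\ge2$. To each bound $f$ we associate the bound
$$f^\sharp(n)=\sum_{j=0}^{\ell(n)}f(n_j).$$
For constant $f$ this has order $\log\log n$. For $f=\log^{(i)}$ with $i\ge2$ it has order $f(n)\log\log n$. For $f=O(\log n)$ it is $O(\log n)$.

## 3 Two Kolmogorov Complexities of Real Numbers

Fix a universal machine $U$ that simulates other machines with polynomial overhead.

**Definition 3.1** Let $f$ be a bound and $\alpha$ an infinite binary sequence.

- $\alpha\in C[f]$ if there is a constant $c$ such that, for every $n\ge2$, some word $p$ with $|p|\le f(n)+c$ makes $U(p,n)$ print $\alpha_{1:n}$ within $n^c$ steps.
- $\alpha\in K[f]$ if there are a constant $c$ and an infinite *seed* $\beta$ such that $U(\beta_{1:m},n)$ prints $\alpha_{1:n}$ within $n^c$ steps whenever $n\ge2$ and $m\ge f(n)+c$.

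The first is the standard measure. The second is the class $K[f+O(1),\mathrm{poly}]$ of [2]. The additive constant makes both classes independent of $U$. Clearly $K[f]\subseteq C[f]$.

A real number belongs to one of these classes if the binary expansion of its fractional part does. Rationals belong to all of them. The expansion of $\delta_4(\gamma)$ is $\gamma_11\gamma_21\cdots$, so $\delta_4(\gamma)$ belongs to each of these classes that contains $\gamma$.

Let $\mathcal N_C[f]$ be the class of languages accepted in polynomial time by nets with all weights in $C[f]$, and define $\mathcal N_K[f]$ likewise. The next lemma is our way of placing a language in $\mathcal N_C[f]$.

**Lemma 3.2** *Suppose that there are words $p_j$ with $|p_j|\le f(n_j)$, and a machine that prints $\alpha_{1:n_j}$ from $(p_j,j)$ in time polynomial in $n_j$. Then $T_\alpha$ is accepted in polynomial time by a net with one weight in $C[f]$ and all other weights rational.*

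*Proof.* Let $\alpha'$ have the bit $\alpha_i$ at position $i^2$, and zeros elsewhere. For $n\ge4$ put $j=\ell(\lfloor\sqrt n\rfloor)$. Then $n_j\le n$, so $|p_j|\le f(n)$, and $\alpha'_{1:n}$ is computable from $(p_j,n)$ in polynomial time. Thus $\alpha'\in C[f]$. Since $T_\alpha$ is decidable from $\alpha'$, Theorem 1(b) applies. ∎

For lower bounds we need a countable list that accounts for all nets with weights in $C[f]$.

**Definition 3.3** Fix a bound $f$. A *scheme* is a tuple $(M,k,c,d)$, where $M$ is a Turing machine and $k,c,d$ are positive integers. It determines the following sets.

- $X_j$ consists of the words $x$ of length $n_{j+d}$ with this property: for each $i\le j$, some $p$ with $|p|\le f(n_{i+d})+c$ makes $U(p,n_{i+d})$ print $x_{1:n_{i+d}}$ within $n_{i+d}^c$ steps.
- For a word $a$ of length $n_j$, $S(a)$ consists of the tuples in $X_j^k$ with this property: for each $i\le j$, when the components are truncated to length $n_{i+d}$ and given to $M$, it prints $a_{1:n_i}$ within $n_{i+d}^c$ steps.

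Thus $X_j$ lists the possible prefixes of one weight, and $S(a)$ lists the choices of $k$ weights that produce $a$. Counting programs gives
$$|X_j|\le W_j:=2^{f(n_{j+d})+c+1}.$$
Distinct words of the same length have disjoint sets $S(a)$. Truncation maps $X_{j'}$ into $X_j$ for $j'\ge j$, and it maps $S(a')$ into $S(a)$ when $a'$ extends $a$.

**Lemma 3.4** *If $T_\alpha\in\mathcal N_C[f]$, then some scheme satisfies $S(\alpha_{1:n_j})\ne\emptyset$ for every $j$.*

*Proof.* By Theorem 1(a), $T_\alpha$ is decidable from sequences $\gamma^1,\ldots,\gamma^k\in C[f]$. Choose $d$ so that, for every $j$, the decision takes fewer than $n_{j+d}$ steps on inputs of length at most $n_j$. Given $k$ words of length $n_{j+d}$, let $M$ run this procedure on $0^1,\ldots,0^{n_j}$ and print the answers. For sufficiently large $c$, the tuple of prefixes of the $\gamma^i$ lies in $S(\alpha_{1:n_j})$ for every $j$. ∎

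In this situation we say that the scheme *captures* $\alpha$.

## 4 Standard Weights and Advice Classes

We first put the advice characterization of [2, Theorem 4] in a convenient form. The only addition is the observation that constant factors can be absorbed by using more weights.

**Lemma 4.1** *Let $g$ be a bound. A language is in $\mathcal N_K[g]$ if and only if, for some $c$, it is decidable from one sequence $\beta$ by a machine that reads only the first $c\,g(n^c)$ bits of $\beta$ on inputs of length at most $n$, for all $n\ge2$. In particular, $g\preceq g'$ implies $\mathcal N_K[g]\subseteq\mathcal N_K[g']$.*

*Proof.* Given a net, let $\beta$ interleave the seeds of its weights. Polynomially many digits of every weight can be recovered from a prefix of $\beta$ of the stated length. Now apply Theorem 1(a).

Conversely, split $\beta$ into $\beta^1,\ldots,\beta^c$ according to position modulo $c$. For $1\le r\le\sup g$, put
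$$\pi(r)=r+\min\{n:g(n)\ge r\}.$$
Let $\gamma^i$ have the bit $\beta^i_r$ at position $\pi(r)$, and zeros elsewhere. Since $\pi(r)\le n$ implies $r\le g(n)$, we have $\gamma^i\in K[g]$. If the machine reads $\beta^i_r$ on an input of length at most $n$, then $\pi(r)\le g(n^c)+n^c$, which is polynomially bounded. So the language is decidable from $\gamma^1,\ldots,\gamma^c$, and Theorem 1(b) applies. ∎

We can now determine how much prefix advice a standard weight is worth.

**Theorem 2** *Let $f=O(\log n)$ be a bound. There is a recursive tally set $T$, accepted in polynomial time by a net with one weight in $C[f]$ and all others rational, such that the following are equivalent for every bound $g$:*

1. $f^\sharp\preceq g$;
2. $\mathcal N_C[f]\subseteq\mathcal N_K[g]$;
3. $T\in\mathcal N_K[g]$.

*Proof.* To see that 1 implies 2, take a net with weights in $C[f]$. For $j=0,1,2,\ldots$, append to $\beta$ self-delimiting codes of programs for the first $n_j$ digits of each weight. Then $O(f^\sharp(n))$ bits of $\beta$ yield $n$ digits of every weight in polynomial time. Apply Theorem 1(a) and Lemma 4.1.

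That 2 implies 3 will be immediate. It remains to construct $T=T_\alpha$ so that 3 implies 1.

**The schedule.** To each $j\ge1$ we assign an index $e_j\ge1$ and a block length $r_j$, with $0\le r_j\le2^j$. Block $j$ is *pending* at scale $J$ if $j<J\le j+e_j$. Put
$$L_e(J)=\sum\{r_j: j\le J,\ e_j=e\}.$$
We need two properties:

(i) the blocks pending at scale $J$ have total length at most $f(n_J)$;

(ii) for each $e$ there is a constant $q$ such that $f^\sharp(n_J)\le q\,(L_e(J+q)+1)$ for all $J$.

Let $\nu(t)$ be the integer $e\ge1$ with $t\equiv2^{e-1}\pmod{2^e}$.

If $f$ is unbounded, take $e_j=\nu(j)$ and $r_j=\min(2^j,\lfloor2^{-e_j}f(n_j)\rfloor)$. At most one block of each index is pending at any scale, which gives (i). Fix $e$. Since $f(n_j)$ tends to infinity and is $O(2^j)$, there is an $\varepsilon>0$ with $r_j\ge\varepsilon f(n_j)$ for all large $j$ of index $e$. Every interval $[i,i+2^e)$ contains a $j$ of index $e$, and each $j$ lies in at most $2^e$ such intervals. As $f$ is nondecreasing,
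$$f^\sharp(n_J)\le(2^e/\varepsilon)\,L_e(J+2^e)+O(1),$$
which gives (ii).

If $f$ is bounded, put $j_1=1$ and $j_{t+1}=j_t+\nu(t)$. Give block $j_t$ index $\nu(t)$ and length 1. Give all other blocks index 1 and length 0. At most one nonempty block is pending at any scale, so (i) holds. Since $j_t\le2t$, we have $L_e(J)\ge J/2^{e+1}-1$. This gives (ii), because $f^\sharp(n_J)=O(J+1)$.

**The sequence.** Block $j$ occupies positions $n_j+1,\ldots,n_j+r_j$ of $\alpha$. All other bits are zero.

Take a standard enumeration $M_1,M_2,\ldots$ of machines with one reference tape, in which each machine occurs infinitely often. Call a word $p$ *$e$-correct up to $m$* if, for $1\le i\le m$, the machine $M_e$ with $p$ on its reference tape outputs $\alpha_i$ on input $0^i$ within $(i+1)^e$ steps. Give $p$ the mass $4^{-|p|}$. The total mass is 2, and the words longer than $L$ have mass $2^{-L}$.

We fill in the nonempty blocks in order. For block $j$, put $e=e_j$ and $L=L_e(j)$. Choose the first content of the block that minimizes the mass of the words of length at most $L$ that are $e$-correct up to $n_j+r_j$.

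Since $L<2^{j+1}$, there are at most $2n_j^2$ words to examine. There are at most $n_j$ possible contents. So the block can be computed from the preceding bits in time $n_j^{O(e)}$.

**The upper bound.** Let $p_J$ be the concatenation of the blocks pending at scale $J$. By (i), $|p_J|\le f(n_J)$. To print $\alpha_{1:n_J}$, go through the blocks $j<J$ in order, copying the pending ones from $p_J$ and computing the others. A computed block has $j+e_j<J$, so its cost $n_j^{O(e_j)}$ is bounded by a fixed polynomial in $n_J$. Lemma 3.2 gives the required net.

**The lower bound.** Fix $e$. For a nonempty block $j$ of index $e$, let $\Phi_j$ be the mass of all words that are $e$-correct up to $n_j+r_j$. Let $\Phi'$ be the corresponding mass for the preceding such block, or 2 if there is none. A word can be correct for at most one content of block $j$. Hence
$$\Phi_j\le2^{-r_j}\Phi'+2^{-L_e(j)}.$$
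So the quantity $2^{L_e(j)}\Phi_j$ grows by at most 1 at each such block, and it is at most $L_e(j)+2$. Using $L+2\le2^{L/2+2}$, we find that every word $p$ that is $e$-correct up to $n_{J+1}$ satisfies
$$|p|\ge L_e(J)/4-1.$$

If $T_\alpha\in\mathcal N_K[g]$, Lemma 4.1 provides $e$, $c$ and $\beta$ such that, for every $J$, the first $c\,g(n_{J+1}^c)$ bits of $\beta$ form such a word. Together with (ii), this yields $f^\sharp\preceq g$. ∎

For example, weights of constant standard complexity can need advice of order $\log\log n$, and never need more. Thus the bottom standard class $\mathcal N_C[1]$ is contained in none of the classes $\mathcal N_K[\log^{(i)}]$ with $i\ge3$. Weights of standard complexity $\log\log n$ can need advice of order $(\log\log n)^2$.

For the opposite inclusion, a counting argument like that of [2, Theorem 5] suffices.

**Lemma 4.2** *If $f$ and $g$ are bounds and $\mathcal N_K[g]\subseteq\mathcal N_C[f]$, then $\min(g,\log)\preceq f$.*

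*Proof.* Put $u_j=\min(g(n_j),2^j)$. For a sequence $\beta$, let $\alpha^\beta$ contain $\beta_{1:u_j}$ immediately after position $n_j$, for each $j$, and zeros elsewhere. By Lemma 4.1, $T_{\alpha^\beta}\in\mathcal N_K[g]$.

Choose $\beta$ by fair coin tosses. The sequences captured by a given scheme have at most $W_{j+1}^k$ prefixes of length $n_{j+1}$. So, for every $j$, the scheme captures $\alpha^\beta$ with probability at most $W_{j+1}^k2^{-u_j}$.

If the conclusion fails, then $u_j/f(n_{j+1+d})$ is unbounded for every $d$, and this probability is zero. There are countably many schemes, so some $\alpha^\beta$ is captured by none. This contradicts Lemma 3.4. ∎

**Corollary 4.3** *For a bound $f=O(\log n)$, the following are equivalent:*

1. *$\mathcal N_C[f]=\mathcal N_K[g]$ for some bound $g$;*
2. *$\mathcal N_C[f]=\mathcal N_K[f]$;*
3. *$f^\sharp\preceq f$;*
4. *there is a $c$ such that $f(n^c)\ge2f(n)$ for all $n\ge2$.*

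*Proof.* Assume 1. By Theorem 2, $f^\sharp\preceq g$. Since also $f^\sharp=O(\log n)$, Lemma 4.2 gives $f^\sharp\preceq\min(g,\log)\preceq f$, which is 3. By Theorem 2 again, 3 implies 2. Trivially 2 implies 1.

Write $f_j=f(n_j)$. Under 3 there are integers $c,d$ with $\sum_{i\le j}f_i\le cf_{j+d}$ for all $j$. Then
$$2cf_j\le\sum_{i\le j+2c}f_i\le cf_{j+2c+d},$$
and 4 follows because $n\le n_{\ell(n)}\le n^2$. Under 4 there is a $d$ with $f_{j+d}\ge2f_j$ for all $j$. Hence $\sum_{i\le j}f_i\le2df_j$, which gives 3. ∎

So the characterization of [2] extends to the standard measure for $\lceil(\log n)^\varepsilon\rceil$, with rational $0<\varepsilon\le1$. It fails for every bound that is $(\log n)^{o(1)}$.

## 5 Product Distributions

This section provides the quantity that measures how much room $k$ separate weights have left.

**Definition 5.1** Let $X$ be a finite set, and let $(S_b)_{b\in I}$ be a nonempty finite family of subsets of $X^k$. Its *value* is
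$$\operatorname{val}(S_b)_{b\in I}=\max_\mu\Big(\prod_{b\in I}\mu(S_b)\Big)^{1/|I|},$$
where $\mu=\mu_1\times\cdots\times\mu_k$ ranges over the product probability distributions on $X^k$. The value is 0 if $X$ is empty.

**Lemma 5.2**

(a) *The value is at most 1. If $|X|\le W$ and no $S_b$ is empty, it is at least $W^{-k}$.*

(b) *Let $(S'_b)_{b\in I'}$ be a family of subsets of $(X')^k$. Let $\pi:X'\to X$ act on tuples componentwise, and let $\rho:I'\to I$ be onto, with fibres of equal size. If $\pi(S'_b)\subseteq S_{\rho(b)}$ for all $b\in I'$, then $\operatorname{val}(S'_b)_{b\in I'}\le\operatorname{val}(S_b)_{b\in I}$.*

*Proof.* For the lower bound in (a), use the uniform distribution. For (b), the image $\mu$ under $\pi$ of a product distribution $\mu'$ is again a product distribution, and $\mu'(S'_b)\le\mu(S_{\rho(b)})$. Take geometric means. ∎

Now cut each set into $2^s$ pieces and keep one piece of each. Against a fixed distribution, we can clearly make the geometric mean drop by a factor $2^s$. The next lemma says that most of this drop persists when the distribution is chosen afterwards, provided that there are enough sets. The reason is that a product distribution has only $k|X|$ parameters. The estimate is of the kind used in universal coding [10].

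**Lemma 5.3** *Let $|X|\le W$, where $W$ is a positive integer. Suppose that each $S_b$ is the disjoint union of sets $S_{b,z}$, for $z\in\{0,1\}^s$. Then there are words $z_b$ such that*
$$\operatorname{val}(S_{b,z_b})_{b\in I}\le2^{\,k-s+3kW/|I|}\cdot\operatorname{val}(S_b)_{b\in I}.$$
*Given the sets, these words can be found in time polynomial in $2^{kW}$, $2^s$ and $|I|$.*

*Proof.* We may assume that $X\ne\emptyset$. Let $v$ be the value of $(S_b)_{b\in I}$.

Let $\mathcal G$ be the set of tuples $m=(m_1,\ldots,m_k)$ of measures on $X$ in which each $m_i$ has total mass at most 2 and takes values that are multiples of $1/W$. We also write $m$ for the product measure on $X^k$. There are $\binom{|X|+2W}{|X|}\le2^{3W}$ choices for each $m_i$, so $|\mathcal G|\le2^{3kW}$.

For $\mathbf z=(z_b)_{b\in I}$, define
$$V(\mathbf z)=\sum_{m\in\mathcal G}\ \prod_{b\in I}m(S_{b,z_b}).$$
Rounding the values of each $\mu_i$ up to multiples of $1/W$ shows that every product distribution is dominated by a member of $\mathcal G$. Therefore
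$$\operatorname{val}(S_{b,z_b})_{b\in I}\le V(\mathbf z)^{1/|I|}.$$

Conversely, every $m\in\mathcal G$ is dominated by $2^k\mu$ for some product distribution $\mu$. So, if the $z_b$ are independent and uniform,
$$\mathbb E\,V(\mathbf z)=\sum_{m\in\mathcal G}\ \prod_{b\in I}2^{-s}m(S_b)\le2^{3kW}\big(2^{k-s}v\big)^{|I|}.$$
Any $\mathbf z$ with $V(\mathbf z)\le\mathbb E\,V$ is as required.

To find one, fix the $z_b$ one at a time, never increasing the conditional expectation of $V$ [5]. That expectation is the sum defining $V$, with the factor $2^{-s}m(S_b)$ for each $b$ not yet fixed. Since $|X^k|\le2^{kW}$, it can be computed exactly within the stated time. ∎

## 6 An Additive Hierarchy Theorem

We now prove the main result. The new weight is a path through a tree of candidates that can be computed in polynomial time, so it can be described by naming a candidate. We repeatedly extend all candidates and then, after a delay, prune the extensions by Lemma 5.3. This continues until the scheme under attack is unable to produce some candidate.

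**Theorem 3** (ADDITIVE HIERARCHY THEOREM) *Let $f$ and $h$ be bounds, with $f(n)\le\log\log n+O(1)$ and $h$ unbounded. There is a recursive tally set that is not in $\mathcal N_C[f]$, but is accepted in polynomial time by a net with one weight in $C[f+h]$ and all others rational.*

*Proof.* Replacing $h$ by $\min(h,\log)$, we may assume that $h(n_j)\le2^j$. Fix an integer $\kappa\ge1$ with $f(n_j)\le j+\kappa$ for all $j$.

We construct nonempty sets $B_j$ of words of length $n_j$ such that:

1. every word of $B_{j+1}$ extends a word of $B_j$;
2. $|B_j|\le2^{f(n_j)+h(n_j)}$;
3. $B_j$ can be listed in time polynomial in $n_j$;
4. $B_j$ is a singleton for infinitely many $j$.

These conditions determine a unique sequence $\alpha$ with $\alpha_{1:n_j}\in B_j$ for all $j$, and this sequence is recursive. Taking for $p_j$ the rank of $\alpha_{1:n_j}$ in $B_j$, Lemma 3.2 gives the required net for $T_\alpha$. By Lemma 3.4, it is then enough to ensure that no scheme for $f$ captures $\alpha$.

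**Phases.** Start with $B_0=\{00\}$. We treat the schemes in an effective order, devoting one phase to each. For the scheme $(M,k,c,d)$, let $|M|$ be the length of the description of $M$, and put
$$D=|M|+k+c+d+\kappa+2,\qquad s=k+3k\,2^{2D+c+1}+3kD.$$

Between phases $B_j$ is a singleton, which we extend by zeros from one scale to the next. Once the previous phase has ended, the next one begins at the first scale $j\ge\kappa$ such that its scheme, $D$ and $s$ can be computed within $n_j$ steps, and $s\le h(n_j)$. Such a scale exists because $h$ is unbounded.

**Rounds.** A phase consists of consecutive rounds, each lasting $D$ scales. When a round starts at scale $j$, the size of $B_j$ will be a power of two not exceeding $2^{f(n_j)}$. Choose $r\ge0$ so that the set
$$I=\{ay:a\in B_j,\ y\in\{0,1\}^r\}$$
has exactly $2^{f(n_j)}$ elements.

Write $[w]_i$ for the word $w$ padded with zeros to length $n_i$. For $j<i<j+D$, put
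$$B_i=\{[bz]_i:b\in I,\ z\in\{0,1\}^s\}.$$
There is room for the new bits, since $r+s\le2j+2^j\le n_j\le n_{j+1}-n_j$.

The round closes at scale $j+D$ in one of two ways.

- If some $a\in B_j$ has $S(a)=\emptyset$, take the first such $a$, put $B_{j+D}=\{[a]_{j+D}\}$, and end the phase.
- Otherwise, apply Lemma 5.3 with $X=X_{j+1}$, $W=W_{j+1}$ and
$$S_{b,z}=S([bz]_{j+1}),\qquad S_b=\bigcup_zS_{b,z}.$$
Put $B_{j+D}=\{[bz_b]_{j+D}:b\in I\}$, and start another round.

Conditions 1 and 2 hold by construction. If the phase ends, then $\alpha$ has a prefix $a$ with $S(a)=\emptyset$, so the scheme does not capture $\alpha$. It remains to check condition 3, and to show that every phase ends, which also gives condition 4.

**Running time.** Consider a round that starts at scale $j$. Before it closes, we only append prescribed words to the candidates. We claim that closing it takes time polynomial in $n_{j+D}$, with a polynomial that does not depend on the scheme.

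The hypothesis on $f$ gives
$$kW_{j+1}\le k\,2^{j+d+\kappa+c+2}\le2^{j+D},\qquad\text{so}\qquad W_{j+1}^k\le2^{kW_{j+1}}\le n_{j+D}.$$
Thus Definition 3.3 involves at most $n_{j+D}$ programs and at most $n_{j+D}$ tuples at each scale up to $j+1$. Each simulation lasts at most $n_{j+1+d}^c\le n_{j+D}$ steps. The numbers $|M|$, $|I|$ and $2^s$ are also at most $n_{j+D}$. So the sets $S(\cdot)$ can be listed, and Lemma 5.3 can be carried out, within the claimed time.

To list $B_J$, we run the construction up to scale $J$. Only rounds with $j+D\le J$ have to be closed. This proves condition 3.

**Every phase ends.** Suppose that a phase begins at scale $j_0$ and never ends. For $j\ge j_0$, let
$$v_j=\operatorname{val}(S(a))_{a\in B_j}.$$

For a round starting at $j$, we apply Lemma 5.2(b) three times and obtain
$$v_{j+D}\ \le\ \operatorname{val}(S_{b,z_b})_{b\in I}\ \le\ \operatorname{val}(S_b)_{b\in I}\ \le\ v_j. \tag{1}$$
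The first step uses truncation from $X_{j+D}$ to $X_{j+1}$. The second uses $S_{b,z_b}\subseteq S_b$. The third uses truncation from $X_{j+1}$ to $X_j$ and the map $ay\mapsto a$, whose fibres have size $2^r$.

Call the round *calm* if $f(n_{j+D})-f(n_j)\le2D$. Since $d+1\le D$, a calm round satisfies
$$W_{j+1}/|I|\le2^{2D+c+1}.$$
Lemma 5.3 then improves the middle step of (1). By the choice of $s$, we get
$$v_{j+D}\le2^{-3kD}v_j. \tag{2}$$

Now consider the first $R$ rounds. In what follows, $O(1)$ is independent of $R$. Over these rounds $f$ increases by at most $j_0+RD+\kappa$. Hence at most $R/2+O(1)$ of them fail to be calm. From (1), (2) and $v_{j_0}\le1$, we obtain
$$v_{j_0+RD}\le2^{-\frac32kDR+O(1)}.$$

On the other hand, the next round does not end the phase, so $S(a)\neq\emptyset$ for every $a\in B_{j_0+RD}$. By Lemma 5.2(a),
$$v_{j_0+RD}\ge W_{j_0+RD}^{-k}\ge2^{-kDR-O(1)}.$$
For large $R$ the two estimates contradict each other. ∎

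A bounded $h$ does not change the class $C[f]$, so the gap in Theorem 3 cannot be reduced.

**Corollary 6.1** *Let $f$ and $h$ be bounds, with $f(n)\le\log\log n+O(1)$. Then $\mathcal N_C[f]\subsetneq\mathcal N_C[f+h]$ if and only if $h$ is unbounded.* ∎

This covers each iterated logarithm $\log^{(i)}$ with $i\ge2$. It also shows that the classes $\mathcal N_C[\lceil\theta\log\log n\rceil]$ increase strictly with the rational $\theta\in(0,1]$. By Lemma 4.1, the corresponding Kobayashi classes all coincide.

Some restriction on $f$ is necessary. If $f=O(\log n)$ satisfies the conditions of Corollary 4.3, then
$$\mathcal N_C[2f]=\mathcal N_K[2f]=\mathcal N_K[f]=\mathcal N_C[f].$$
We have not determined the smallest separating gap for bounds between $\log\log n$ and the powers of $\log n$. There the search in Lemma 5.3 no longer runs in polynomial time. In particular, we leave open whether $\mathcal N_C[2\log\log n]$ differs from $\mathcal N_C[3\log\log n]$.
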